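# Independent Increments Minimize the Power of Error-Spending Tests with Three Efficacy Analyses or Interlacing Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Group sequential (GS) trials are usually sized under the canonical joint distribution, which assumes independent increments. Many covariate-adjusted and restricted mean survival time (RMST) statistics lack this property. Their type I error rate can be preserved by computing boundaries from their actual correlations, but these correlations are rarely known when the sample size is chosen. We compare such a test with the canonical test that has the same error spending and the same increasing noncentralities. For jointly normal statistics, we prove that the canonical test has the smaller cumulative power at every analysis in two settings. The first allows any number of analyses and requires that no linear combination of earlier statistics be as informative as the next statistic. It covers one-sided, two-sided and binding futility designs, and equality holds only under independent increments. With futility spending, the canonical test also has the stochastically longer duration under the null hypothesis and the design alternative. The second setting allows any correlation matrix, for efficacy-only designs with at most three analyses. In both settings, the canonical sample size is asymptotically sufficient without modifying the statistics. The unrestricted statement for four or more analyses remains open.

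## 1 Introduction

A difference in RMSTs compares two survival curves on the time scale and needs no proportional hazards assumption. Zhang, Logan and Martens (2025) studied its estimation at a fixed horizon under a treatment-stratified Cox model. They proved that the sequentially computed statistics have asymptotically independent increments, so that standard GS calculations supply both the boundaries and the power. They listed sample size methods, futility monitoring, clustered data and competing risks as extensions of interest.

Independent increments is guaranteed for efficient estimators of a fixed parameter (Jennison and Turnbull, 1997; Scharfstein, Tsiatis and Robins, 1997), but it is easily lost. It can fail when covariate adjustment uses a misspecified working model (Van Lancker, Betz and Rosenblum, 2025), when correlated outcomes are analyzed by estimating equations (Shoben and Emerson, 2014), and when the RMST horizon grows with follow-up (Murray and Tsiatis, 1999).

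For the type I error rate there is a classical remedy: estimate the correlations as the trial proceeds and use them to compute each boundary (Slud and Wei, 1982). Power is harder, because it must be guaranteed before those correlations can be estimated. One approach obtains them from an assumed survival model, by simulation (Lu and Tian, 2021) or by integration (Li, Wang, Wiksten and Glimm, 2026). Another replaces the statistics by linear combinations that do have independent increments (Van Lancker et al., 2025; Tsiatis and Davidian, 2025). This orthogonalization is the closest earlier work, and it attains at least the canonical power. However, it changes the test. Its weights can be negative, which matters for one-sided conclusions when different analyses concern different horizons. To our knowledge, no such power guarantee has been available for the original statistics.

We show that, in two broad settings, independent increments is the worst case for the original statistics.

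- Theorem 1 treats any number of analyses under an interlacing condition on the information. Every departure from the canonical correlations that satisfies the condition, upward or downward, strictly increases the final power of the calibrated test.
- Theorem 2 removes the condition for efficacy-only designs with at most three analyses.

For regular estimators of a fixed parameter, the interlacing condition follows from a lower bound on efficiency. It can therefore be checked without knowing any correlation.

These results do not follow from the inequality of Slepian (1962). That inequality holds the boundaries fixed and is monotone in the correlations, whereas here the boundaries move and the minimum is interior. Our proof combines Plackett's (1954) identity and Prékopa's (1973) theorem to replace the latest statistic by a sufficient one. It carries the comparison across analyses using Bayes risk curves, in the manner of Blackwell (1953).

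Section 2 states the results. Section 3 gives numerical illustrations, and Section 4 considers RMSTs with a growing horizon. Section 5 is a discussion. The proofs are in the Appendix.

## 2 Methods

### 2.1 Data Notation

Consider a two-arm trial analyzed at calendar times $u_1<\dots<u_K$. Let $\Delta(\tau)=\int_0^\tau\{S_1(x)-S_0(x)\}dx$ be the RMST difference. At analysis $k$, let $Z_k$ be an estimate of $\Delta(\tau_k)$, possibly covariate-adjusted, divided by its standard error. The horizons $\tau_k$ may differ.

We work with the usual large-sample model
$$
(Z_1,\dots,Z_K)^T\sim N(\theta\mathbf r,R),\qquad r_k=\sqrt{t_k},\qquad 0<t_1<\dots<t_K, \tag{1}
$$
where $R$ is a positive definite correlation matrix. The null hypothesis is $\theta=0$ and the design alternative is $\theta=1$. Thus $t_k$ is the squared design effect divided by the variance of the $k$th estimate. We call it the information at analysis $k$. The results apply to any statistics that satisfy (1).

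The canonical, or independent increments, correlation matrix has $R^0_{jk}=\sqrt{t_j/t_k}$ for $j\le k$.

Let $R_k$ and $\mathbf r_k$ be the parts of $R$ and $\mathbf r$ that belong to the first $k$ analyses, and define
$$
t_k^*=\mathbf r_k^TR_k^{-1}\mathbf r_k .
$$
This is the information in the best linear combination of $Z_1,\dots,Z_k$, which is the orthogonalized statistic. Hence $t_k^*\ge t_k$, with equality under $R^0$. The *interlacing condition* is
$$
t_k^*<t_{k+1},\qquad k=1,\dots,K-1. \tag{I}
$$
It says that orthogonalizing gains less than waiting for the next analysis. It is automatic for $k=1$, and it does not restrict the correlations involving $Z_K$.

### 2.2 Error-Spending Designs

At analysis $k$ the trial stops for efficacy if $Z_k>b_k$, and stops at the lower boundary if $Z_k\le a_k$. Write
$$
C_k=\{a_j<Z_j\le b_j \text{ for all } j\le k\},\qquad U_k=C_{k-1}\cap\{Z_k>b_k\},\qquad D_k=C_{k-1}\cap\{Z_k\le a_k\},
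$$
with $C_0$ the sure event.

Fix cumulative errors $0=\alpha_0<\alpha_1<\dots<\alpha_K$ and $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{K-1}=\gamma_K$, and fix $\theta_*\in\{0,1\}$. The *calibrated* boundaries solve
$$
P_0(U_k)=\alpha_k-\alpha_{k-1},\qquad P_{\theta_*}(D_k)=\gamma_k-\gamma_{k-1}, \tag{2}
$$
where the probabilities are computed under the actual matrix $R$. On $C_K$ the trial ends without a finding of efficacy. Three designs are included:

- $\gamma_k\equiv0$ gives an efficacy-only design;
- $\theta_*=0$ gives the interim boundaries of a two-sided design;
- $\theta_*=1$ gives binding futility boundaries by type II error spending.

A design is *open* through analysis $k$ if (2) has solutions with $a_j<b_j$ for all $j\le k$. We assume that the canonical design is open through analysis $K$. For $\theta_*=0$ this means $\alpha_K+\gamma_K<1$, and the design is then open for every $R$.

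For $\theta_*=1$ the boundaries under $R$ may meet early. In that case we set $a_k=b_k$ and the trial *closes* at analysis $k$. Here $b_k$ solves the first equation of (2), or equals $-\infty$ if $P_0(C_{k-1})\le\alpha_k-\alpha_{k-1}$. Neither error allowance is then exceeded.

Let $\pi_k(\theta)=P_\theta(U_1\cup\dots\cup U_k)$ be the cumulative power. A superscript $0$ denotes the canonical design with the same $t_k$, $\alpha_k$, $\gamma_k$ and $\theta_*$.

### 2.3 Comparison with the Canonical Design

**Theorem 1.** *Assume (1) and (I), and let the boundaries be calibrated as in Section 2.2.*

*(a) For every $k$, $\pi_k(1)\ge\pi_k^0(1)$. Equality holds if and only if $R_k=R_k^0$.*

*(b) If $\theta_*=0$, the same conclusions hold for $\pi_k(\theta)$ at every $\theta>0$.*

*(c) If $\theta_*=1$, then $P_\theta(C_k)\le P_\theta(C_k^0)$ for every $k$ and for $\theta=0,1$. The number of analyses performed is therefore stochastically no larger than in the canonical design under both hypotheses.*

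Condition (I) holds on an open set of matrices containing $R^0$. On that set, independent increments is the unique minimizer of final power.

**Theorem 2.** *Assume (1) with $K\le3$, and use calibrated efficacy-only boundaries. Then $\pi_k(\theta)\ge\pi_k^0(\theta)$ for every $R$, every $k$ and every $\theta>0$.*

When (I) fails with more analyses, a bound is available with reduced interim information. Start from $\mathbf m=\mathbf r$. For $k=1,\dots,K-1$ in turn, multiply the first $k$ entries of $\mathbf m$ by
$$
\min\bigl\{1,\ (t_{k+1}/\mathbf m_k^TR_k^{-1}\mathbf m_k)^{1/2}\bigr\}.
$$
The final information $m_K^2=t_K$ is unchanged.

**Corollary 1.** *Assume (1) and calibrated boundaries with $\theta_*=0$. For every $R$, $K$ and $\theta>0$, $\pi_K(\theta)$ is at least the canonical power with the same error spending and information levels $m_1^2,\dots,m_K^2$.*

### 2.4 Large-sample Properties

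**Corollary 2.** *Suppose that the trial statistics converge in distribution to (1), with $\theta=0$ under the null hypothesis and $\theta=1$ under a sequence of local alternatives. Compute the boundaries from (2), with $\theta_*=0$, using correlation estimates that are consistent under both. Then the probability of declaring efficacy under the null hypothesis tends to $\alpha_K$. If (I) holds, or if the design is efficacy-only with $K\le3$, the limiting cumulative power at each analysis is at least $\pi_k^0(1)$.*

**Corollary 3.** *Suppose that the $Z_k$ are Wald statistics of regular asymptotically linear estimators of one parameter in a semiparametric model, with limit (1). Let $\mathrm{eff}_k$ be the efficiency bound for the data at analysis $k$, divided by the asymptotic variance of the $k$th estimator. Then (I) holds if*
$$
\mathrm{eff}_k>t_k/t_{k+1},\qquad k=2,\dots,K-1.
$$

### 2.5 Group Sequential Testing and Sample Size

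Under the conditions of Corollary 2, a trial can be planned and monitored as follows.

1. Specify the design effect and the variance at each analysis. These determine $t_1,\dots,t_K$.
2. Choose the error spending and sample size with standard software, as if the increments were independent.
3. At analysis $k$, estimate $R_k$ and solve (2).

The resulting test has the nominal level and at least the planned power asymptotically. The variances in step 1 must still be correct, but the values of the correlations do not enter the sample size.

## 3 Numerical Illustrations

The values in this section come from closed-form expressions and published constants. No simulation is used.

Consider Pocock's design with two equally spaced analyses, one-sided level 0.025 and power 0.90. Its critical value is 2.178 and its inflation factor is 1.100 (Jennison and Turnbull, 2000, Chapter 2). Thus $\mathbf r\approx(2.404,3.400)^T$. Keeping the error spending fixed and changing the correlation gives:

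| $R_{12}$ | Calibrated $b_2$ | Power |
|---|---|---|
| $0$ | 2.310 | 0.943 |
| $\sqrt{1/2}$ (canonical) | 2.178 | 0.900 |
| tending to $1$ | 1.960 | 0.925 |

Lower correlation gives two more distinct chances to reject. Higher correlation lowers the final boundary. Both changes increase power.

To gauge the strength of (I), take $K=3$ and write $f_k=t_k/t_3$. The condition reduces to
$$
\bigl|R_{12}-\sqrt{f_1f_2}\bigr|<\sqrt{(1-f_1)(1-f_2)}.
$$
For the fractions $0.50$ and $0.75$ used by Zhang et al. (2025), this is $0.259<R_{12}<0.966$. The canonical value is $0.816$. For four equally spaced analyses, Corollary 3 asks for efficiency above $2/3$ at the second analysis and above $3/4$ at the third.

## 4 Example

Consider an idealized trial with rare events and a short accrual period, in which each analysis uses the longest available horizon. Let $\delta$ be a constant difference in hazards and $W$ a standard Brownian motion. We model the estimated RMST difference by
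$$
\hat\Delta(\tau)=\int_0^\tau(\tau-x)\{\theta\delta\,dx+\sigma\,dW(x)\}.
$$
For $j\le k$ and $q=\tau_j/\tau_k$,
$$
t_k=\frac{3\delta^2\tau_k}{4\sigma^2},\qquad R_{jk}=\sqrt q\;\frac{3-q}{2}.
$$
The correlations exceed the canonical values $\sqrt q$. By Slepian's inequality, canonical efficacy boundaries would give less than the canonical power. Calibration is therefore essential.

Take $\tau_k=k$ and measure information in units of $\delta^2/\sigma^2$, so that $t_k=3k/4$. Then $t_k^*$ is the squared norm of the projection of the constant function $1$ onto the span of $(j-x)_+$, $j\le k$, in $L^2[0,k]$. Hence $t_k^*=k-\epsilon_k$, where $\epsilon_k$ is the minimum of $\int_0^kg^2$ over continuous piecewise linear $g$ with integer knots and $g(k)=1$.

The last interval alone contributes at least $1/4$, with equality only if $g(k-1)=-1/2$. Taking $g=0$ on $[0,k-1]$ gives $1/3$. Thus $\epsilon_1=1/4$, and $1/4<\epsilon_k\le1/3$ for $k\ge2$. The inequality $t_k^*<t_{k+1}$ is equivalent to $(k-3)/4<\epsilon_k$, so it holds exactly for $k\le4$.

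Theorem 1 therefore covers up to five equally spaced horizons. With six, Corollary 1 applies after the interim information levels are reduced by less than 6%.

## 5 Discussion

A proof of independent increments usually serves two purposes: it gives the boundaries and it gives the sample size. Estimated correlations have long been able to replace it for the first purpose. Theorems 1 and 2 show that, under their conditions, it is also unnecessary for the second. For clustered survival data, competing risks or adjustment by a misspecified model, it suffices to establish joint asymptotic normality, estimate the covariance consistently, and verify (I) where it is required.

The results concern the normal limit and do not address small-sample error. Nonbinding futility rules are not covered. Condition (I) becomes restrictive when analyses are closely spaced. We conjecture that Theorem 2 holds for every $K$, but we have not proved this for $K\ge4$.

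## Appendix: Proofs

### A.1 An auxiliary sufficient statistic

Put $Y_j=Z_j/r_j$, which has mean $\theta$ and variance $1/t_j$. In Sections A.1–A.3 the boundaries are written on this scale. Let $\Sigma_k$ be the covariance matrix of $Y_{1:k}$, so that $t_k^*=\mathbf 1^T\Sigma_k^{-1}\mathbf 1$. Set $t_0^*=0$.

The matrix $\Sigma_k-\mathbf 1\mathbf 1^T/t$ is positive definite exactly when $t>t_k^*$. For such $t$ we may write
$$
Y_{1:k}=T_t\mathbf 1+\xi,\qquad T_t\sim N(\theta,1/t),
$$
where $\xi$ is centered normal, independent of $T_t$, with a law that does not depend on $\theta$. The likelihood ratio of $\theta=1$ to $\theta=0$ for $(Y_{1:k},T_t)$ is $L_t=\exp(tT_t-t/2)$.

Write $\pi_k=\pi_k(1)$ and $\beta_k=P_1(D_1\cup\dots\cup D_k)$. For a design that is open through analysis $k$, define
$$
G_k(\lambda;t)=\lambda\alpha_k+\beta_k+E_0\{\min(\lambda,L_t);C_k\},\qquad\lambda\ge0.
$$
This is the risk of following the design through analysis $k$ and then making the Bayes decision from $T_t$. We use three of its properties.

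First, let $t'>t$. We can take $t'T_{t'}=tT_t+V$, with an independent $V\sim N\{\theta(t'-t),t'-t\}$. Under $\theta=0$ this gives $L_{t'}=L_t\Lambda$, where $\Lambda$ is an independent lognormal variable with mean one. Hence
$$
G_k(\lambda;t')=E\{\Lambda\,G_k(\lambda/\Lambda;t)\}. \tag{3}
$$

Second, splitting $C_{k-1}$ into $U_k$, $D_k$ and $C_k$ gives
$$
G_k(\lambda;t)=G_{k-1}(\lambda;t)+E_0\{(\lambda-L_t)^+;U_k\}+E_0\{(L_t-\lambda)^+;D_k\}. \tag{4}
$$

Third, by monotone convergence,
$$
G_k(\lambda;t)-\lambda\alpha_k\uparrow1-\pi_k\quad(\lambda\uparrow\infty),\qquad
\frac{G_k(\lambda;t)-\beta_k}{\lambda}\to\alpha_k+P_0(C_k)\quad(\lambda\downarrow0). \tag{5}
$$

### A.2 Two lemmas

**Lemma 1.** *Let $k\ge2$, let $C=\{a_j<Y_j\le b_j,\ j<k\}$ with $a_j<b_j<\infty$, and let $\mathbf e\in\mathbb R^{k-1}$. For $s$ in a compact subinterval of $[0,1]$, let $(Y_{1:k-1},Y^s)$ be normal with mean $\theta\mathbf 1$ and*
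$$
\operatorname{Var}(Y^s)=1/t_k,\qquad \operatorname{Cov}(Y_j,Y^s)=1/t_k+se_j .
$$
*Suppose that its covariance matrix minus $\mathbf 1\mathbf 1^T/t$ is positive definite for all these $s$. Fix $\theta$ and $0<\epsilon<P_\theta(C)$, and define $b(s)$ by $P_\theta\{C,Y^s>b(s)\}=\epsilon$. If $\psi$ is nondecreasing and has at most exponential growth, then*
$$
E_\theta\{\psi(T_t);\,C,\ Y^s>b(s)\}
$$
*is nondecreasing in $s$. It is strictly increasing if $\mathbf e\ne0$ and $\psi$ is not constant.*

*Proof.* Condition on $T_t=y$. The residual $\xi_k$ has variance $w=1/t_k-1/t$ and covariance $w+se_j$ with $\xi_j$. Therefore
$$
\xi_{1:k-1}=(\mathbf 1+s\mathbf e/w)\,\xi_k+N_s,
$$
where $N_s$ is nondegenerate normal and independent of $\xi_k$. Let $Q_s(\mathbf x)$ be the probability that $\mathbf x+N_s$ lies in the box defining $C$. This function is positive and analytic, and it is log-concave by Prékopa's theorem.

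Temporarily give $(Y_{1:k-1},Y^s)$ an arbitrary conditional mean $(\mathbf x,x_k)$, and let $p$ be the conditional probability of $C\cap\{Y^s>b\}$. With $\phi_w$ the $N(0,w)$ density,
$$
\frac{\partial p}{\partial x_k}=-\frac{\partial p}{\partial b}
=\phi_w(b-x_k)\,Q_s\{\mathbf x+(\mathbf 1+s\mathbf e/w)(b-x_k)\}.
$$
Plackett's identity states that the derivative of a normal probability in an off-diagonal covariance equals its mixed derivative in the two corresponding means. Thus $\partial p/\partial s=\sum_{j<k}e_j\,\partial^2p/\partial x_j\partial x_k$.

Now set all the means equal to $y$ and put $b=b(s)$. We obtain
$$
\frac{dp}{ds}=q(y)\{H(y)-b'(s)\},
$$
where
$$
\mathbf z(y)=b\mathbf 1+s\mathbf e\,(b-y)/w,\qquad q(y)=\phi_w(b-y)Q_s\{\mathbf z(y)\}>0,\qquad H(y)=\mathbf e^T\nabla\log Q_s\{\mathbf z(y)\}.
$$
As $y$ increases, $\mathbf z(y)$ moves in the direction $-\mathbf e$. Concavity of $\log Q_s$ therefore makes $H$ nondecreasing.

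Let $\nu$ be the probability law proportional to $q(y)P_\theta(T_t\in dy)$. Since $Q_s$ and its gradient are bounded uniformly in $s$, we may differentiate under the integral over $y$. The definition of $b(s)$ gives $b'(s)=E_\nu H$. Consequently
$$
\frac{d}{ds}E_\theta\{\psi(T_t);C,Y^s>b(s)\}=E_\theta\{q(T_t)\}\operatorname{Cov}_\nu(\psi,H)\ge0,
$$
because $\psi$ and $H$ are both nondecreasing.

Suppose that $\mathbf e\ne0$. If $u\mapsto\log Q_s(\mathbf x+u\mathbf e)$ were affine on an interval, analyticity would make it affine on $\mathbb R$. Being bounded above, it would then be constant. But it tends to $-\infty$ in at least one direction, because the $b_j$ are finite. It is therefore strictly concave. Hence $H$ is strictly increasing for $s>0$, and the covariance is positive for nonconstant $\psi$. ∎

The next lemma concerns an analysis performed on $T_{t_k}$ itself. In that case $G_k(\cdot\,;t_k)$ is defined by the same formula as before, and (3)–(5) hold with $t=t_k$. Every canonical analysis is of this kind, since $\operatorname{Cov}(Y_j,Y_k)=1/t_k$ for $j\le k$ under $R^0$.

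**Lemma 2.** *Let $t_k>t_{k-1}^*$. Suppose that analysis $k$ uses $T_{t_k}$ and that the design is open through analysis $k$. Put $F=G_{k-1}(\cdot\,;t_k)$. Then $G_k(\cdot\,;t_k)$ is the infimum of the affine functions $\lambda\mapsto x\lambda+y$ that majorize $F$ on $[0,\infty)$ and satisfy*
$$
\alpha_k\le x\le1-\gamma_k\quad\text{if }\theta_*=0,\qquad\qquad x\ge\alpha_k,\ \ y\ge\gamma_k\quad\text{if }\theta_*=1 .
$$
*In particular, the map from $F$ to $G_k(\cdot\,;t_k)$ preserves order.*

*Proof.* Let $0\le l<h<\infty$ be the two boundaries on the scale of $L=L_{t_k}$. The function $F$ is concave, and its tangent at $\lambda$ has
$$
\text{slope } \alpha_{k-1}+P_0(C_{k-1},L>\lambda),\qquad \text{intercept } \beta_{k-1}+P_1(C_{k-1},L\le\lambda).
$$
By (4), $G_k$ equals $F$ on $[l,h]$. It follows the tangent at $h$ to the right of this interval and the tangent at $l$ to the left. It is thus the infimum of the tangents at points of $[l,h]$. By (2), all these tangents satisfy the stated restrictions.

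Conversely, take any affine majorant of $F$ that satisfies the restrictions. It majorizes $G_k$ on $[l,h]$. It does so on $[h,\infty)$ because its slope is at least $\alpha_k$, the slope of $G_k$ there. On $[0,l]$, $G_k$ is affine, with slope $1-\gamma_k$ if $\theta_*=0$ and with intercept $\gamma_k$ if $\theta_*=1$. The remaining restriction therefore gives majorization on $[0,l]$. ∎

### A.3 Proof of Theorem 1

We show by induction that, if the design is open through analysis $k$, then
$$
G_k(\lambda;t)\le G_k^0(\lambda;t)\qquad\text{for all }\lambda\ge0\text{ and }t>t_k^*. \tag{6}
$$
For $k=0$ the two sides are equal.

Assume (6) for $k-1$. By (I), $t_k>t_{k-1}^*$, so $T_{t_k}$ can be constructed jointly with $Y_{1:k-1}$. Define a *hybrid* design, marked by a tilde. It keeps the first $k-1$ analyses and uses $T_{t_k}$ in place of $Y_k$, with each boundary solving its equation in (2).

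*Step 1: comparison with the hybrid design.* For $k=1$ the two designs coincide. For $k\ge2$, fix $t>t_k^*$ and apply Lemma 1 with $e_j=\operatorname{Cov}(Y_j,Y_k)-1/t_k$. The value $s=0$ gives the hybrid design and $s=1$ gives the actual design. Positive definiteness holds at both endpoints, and hence between them.

Taking $\theta=0$ and $\psi(T_t)=L_t$ gives
$$
P_1(U_k)\ge P_1(\tilde U_k). \tag{7}
$$
The hybrid design is open. This is automatic for $\theta_*=0$. For $\theta_*=1$, (7) gives
$$
P_1(\tilde U_k)+P_1(\tilde D_k)\le P_1(U_k)+P_1(D_k)<P_1(C_{k-1}).
$$

Taking $\theta=0$ and $\psi(T_t)=-(\lambda-L_t)^+$ shows that the $U_k$ term in (4) is at most its hybrid counterpart.

The $D_k$ term in (4) is zero if $\gamma_k=\gamma_{k-1}$. Otherwise use
$$
E_0\{(L_t-\lambda)^+;D_k\}=E_1\{(1-\lambda/L_t)^+;D_k\}.
$$
Both integrands are nondecreasing in $T_t$. Choose the expression computed under $\theta_*$, and apply Lemma 1 with $\theta=\theta_*$ to the complement of $D_k$ in $C_{k-1}$. This term is also at most its hybrid counterpart. Hence
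$$
G_k(\lambda;t)\le\tilde G_k(\lambda;t). \tag{8}
$$
If $\mathbf e\ne0$, then (7) is strict, and (8) is strict for every $\lambda>0$.

*Step 2: comparison with the canonical design.* Put $F=G_{k-1}(\cdot\,;t_k)$ and $F^0=G^0_{k-1}(\cdot\,;t_k)$. The induction hypothesis gives $F\le F^0$. Lemma 2 gives $\tilde G_k(\cdot\,;t_k)\le G_k^0(\cdot\,;t_k)$, and (3) extends this to every larger $t$. Together with (8), this proves (6).

*Step 3: power and duration.* The first limit in (5) gives $\pi_k\ge\tilde\pi_k\ge\pi_k^0$. If $\theta_*=1$, then $\beta_k=\beta_k^0=\gamma_k$, so
$$
P_1(C_k)=1-\pi_k-\gamma_k\le P_1(C_k^0).
$$
The second limit in (5) then gives $P_0(C_k)\le P_0(C_k^0)$.

If the actual design closes at analysis $k$, then for every $j\ge k$ the set $C_j$ is empty and $\pi_j\ge1-\gamma_k>\pi_j^0$. Closing requires $R_k\ne R_k^0$. All the claims therefore hold from that analysis on.

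*Step 4: equality.* If $R_k=R_k^0$, the designs agree through analysis $k$. At the first index where $R_k\ne R_k^0$, we have $\mathbf e\ne0$. Then $\pi_k>\pi_k^0$, and (6) is strict for $\lambda>0$.

Suppose that (6) is strict for $\lambda>0$ at index $k-1$. Let $h$ be the hybrid upper boundary on the likelihood ratio scale. Then
$$
\tilde G_k(h;t_k)=F(h)<F^0(h)\le G_k^0(h;t_k).
$$
By continuity, (3) and (8), inequality (6) is strict at index $k$ for every $\lambda>0$. Moreover,
$$
1-\tilde\pi_k=F(h)-h\alpha_k<G_k^0(h;t_k)-h\alpha_k\le1-\pi_k^0 .
$$
This proves (a) and (c).

For (b), replace every $t_k$ by $\theta^2t_k$. This changes neither (I), nor $R^0$, nor the boundaries on the $Z$ scale. ∎

### A.4 Proof of Theorem 2

By rescaling, take $\theta=1$. Theorem 1 covers the first two analyses, so only the third remains.

Let $\Pi(\boldsymbol\alpha;\mathbf r)$ be the canonical final power, where an analysis that spends no error is omitted. We need two monotonicity properties.

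* $\Pi$ is nonincreasing in $\alpha_1$ and $\alpha_2$. Lowering either value enlarges the class of affine functions in Lemma 2, and (3) and (5) carry the comparison to the final analysis.
* $\Pi$ is nondecreasing in $r_1\in(0,r_2)$. Raising $r_1$ raises the correlation of $Z_1$ with $T_{t_2}$. By the bivariate Slepian inequality, this lowers $E_0\{(\lambda-L_{t_2})^+;U_1\}$ and hence $G_1^0(\cdot\,;t_2)$. Lemma 2, (3) and (5) again complete the comparison.

*An extremal configuration.* Allow $R$ to be singular, and write $R_{ij}=\mathbf n_i^T\mathbf n_j$ for unit vectors $\mathbf n_j$. Let $\mu$ be standard Gaussian measure. For $\mathbf c\in[-\infty,\infty]^3$, put
$$
A_k=\{\mathbf x:\mathbf n_j^T\mathbf x\le c_j,\ j\le k\},\qquad B=\{\mathbf x:\mathbf n_j^T\mathbf x\le c_j-r_j,\ j\le3\}.
$$
The type II error probability is $\mu(B)$. Maximize it over $(\mathbf c,R)$ subject to
$$
\mu(A_1)\ge1-\alpha_1,\qquad\mu(A_2)\ge1-\alpha_2,\qquad\mu(A_3)=1-\alpha_3 .
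$$
A maximizer exists by compactness and continuity. Suppose, for a contradiction, that the maximum exceeds $1-\Pi(\boldsymbol\alpha;\mathbf r)$.

Theorem 1 extends by continuity to singular matrices with $t_2^*\le t_3$. Indeed, $(1-\epsilon)R+\epsilon R^0$ then satisfies (I), because $t_2^*$ is convex in $R$. It extends in the same way to every design with two analyses. With the first monotonicity property, this gives three facts about the maximizer.

1. *No constraint defining $A_3$ is redundant.* The third is needed because $\alpha_3>\alpha_2$. If another were redundant, deleting it would give a two-analysis design with no more early spending and no smaller type II error. In particular, the $c_j$ are finite and the $\mathbf n_j$ are distinct.

2. *We have $t_2^*>t_3$*, with the convention $t_2^*=\infty$ when $R_{12}=-1$. Hence the vector $\mathbf d$ with entries $d_j=R_{j3}-r_j/r_3$, $j=1,2$, is nonzero. Otherwise $R$ could not be positive semidefinite.

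3. *The matrix $R$ is singular, and if $R_{12}\ne-1$ and $\mathbf n_3=v_1\mathbf n_1+v_2\mathbf n_2$, then*
$$
v_1d_1+v_2d_2\le0. \tag{9}
$$
To see this, replace $R_{j3}$ by $r_j/r_3+sd_j$ for $s$ slightly below one. The new matrix is positive definite if $R$ is. It is also positive definite if (9) fails, because its last Schur complement vanishes at $s=1$ with derivative $-2(v_1d_1+v_2d_2)$. In either case, recalibrate $c_3$ and apply Lemma 1 with $\psi(T_t)=L_t$ on compact intervals of $s<1$, taking $t$ large enough. By continuity at $s=1$, the type II error strictly increases, which is impossible.

Thus $A_3$ is a planar polygon, possibly unbounded, with three edges.

*Stationarity.* Parametrize each boundary line by signed distance $y$ from its point nearest the origin, using the same direction for the $j$th lines of $A_k$ and $B$. Let $I_j(S)$ be the interval occupied by edge $j$ of a polygon $S$, and let $\phi$ be the standard normal density.

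No two boundary lines of any one polygon coincide. The Gaussian measures are therefore continuously differentiable in the $c_j$ and the angles of the $\mathbf n_j$. The gradients of the three constraints in $\mathbf c$ form a nonsingular triangular matrix. Hence there are multipliers $\lambda_1,\lambda_2\ge0$ and $\kappa$ for which
$$
\mu(B)-\kappa\mu(A_3)+\lambda_1\mu(A_1)+\lambda_2\mu(A_2)
$$
is stationary. With $\ell_j=\phi(c_j-r_j)/\phi(c_j)$, define
$$
f_3=\phi\cdot\{\ell_31_{I_3(B)}-\kappa1_{I_3(A_3)}\},\qquad
f_2=\phi\cdot\{\ell_21_{I_2(B)}-\kappa1_{I_2(A_3)}+\lambda_21_{I_2(A_2)}\}.
$$
Stationarity under translation and rotation of line $j$ gives
$$
\int f_j(y)\,dy=\int yf_j(y)\,dy=0,\qquad j=2,3. \tag{10}
$$

If $I_3(B)$ had zero length, then $\kappa=0$ and $I_2(B)$ would have positive length. This would give $\int f_2>0$, contrary to (10). Therefore $\kappa>0$, and the standard normal laws truncated to $I_3(B)$ and to $I_3(A_3)$ have the same mean. Such a mean is strictly increasing in each endpoint.

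*Case 1: $\mathbf n_1$ and $\mathbf n_2$ lie strictly on opposite sides of the line spanned by $\mathbf n_3$.* Both third edges are bounded. In passing from $I_3(A_3)$ to $I_3(B)$, the endpoint set by constraint $j$ moves outward by
$$
\delta_j=r_3d_j/(1-R_{j3}^2)^{1/2}.
$$
Equal means and $\mathbf d\ne0$ imply that $d_1$ and $d_2$ have the same strict sign.

If $v_1,v_2<0$, then some $R_{j3}$ is negative. Both $d_j$ are then negative, contradicting (9). The other possibilities are $v_1,v_2>0$ and $R_{12}=-1$. In both, $d_1,d_2<0$: by (9) in the first, and because some $R_{j3}\le0$ in the second.

Let $H_j$ be the bivariate normal density at vertex $(j,3)$ of $B$, minus $\kappa$ times the density at vertex $(j,3)$ of $A_3$. Since $\int_a^by\phi(y)\,dy=\phi(a)-\phi(b)$, the equation $\int yf_3=0$ gives $H_1=H_2$.

Let $m(u)$ be the normal probability of the interval obtained by moving the endpoints of $I_3(A_3)$ outward by $u\delta_j$. The function $\log m$ is concave and analytic, and tends to $-\infty$ when the interval collapses. It is therefore strictly concave, so $m'(1)/m(1)<m'(0)/m(0)$. Since $\ell_3m(1)=\kappa m(0)$, this says that $\delta_1H_1+\delta_2H_2<0$. Hence $H_2>0$.

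The second edges of $B$ and $A_3$ are half-lines ending at their vertices $(2,3)$. Orient them toward $+\infty$ and write $I_2(A_2)=(y_0,\infty)$, where $y_0\ge-\infty$. The equation $\int yf_2=0$ gives
$$
H_2=-\lambda_2\phi(c_2)\phi(y_0)\le0,
$$
a contradiction.

In the remaining cases the three normals lie in a closed half-plane with $\mathbf n_3$ at one end. The third edges of $A_3$ and $B$ are then half-lines. Equal means give $I_3(B)=I_3(A_3)$, and so $\ell_3=\kappa$.

*Case 2: the angular order is $\mathbf n_1,\mathbf n_2,\mathbf n_3$.* Write $I_2(A_2)=(y_1,\infty)$ and $I_2(A_3)=(y_1,y_3)$. These intervals have different truncated means, so (10) and $\kappa>0$ force $I_2(B)$ to have positive length.

Constraint 2 therefore sets the endpoint of both third edges, and $I_3(B)=I_3(A_3)$ gives $R_{23}=r_2/r_3$. It follows that $I_2(B)=(x_1,x_3)$, where $x_1=y_1-h$, $x_3=y_3-g$, and
$$
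h=\frac{R_{12}r_2-r_1}{(1-R_{12}^2)^{1/2}},\qquad g=\frac{r_3-R_{23}r_2}{(1-R_{23}^2)^{1/2}}=(t_3-t_2)^{1/2}.
$$
Note that $t_2^*=t_2+h^2$.

Since $\ell_3=\kappa$, the density at vertex $(2,3)$ of $B$ is $\kappa$ times the density at vertex $(2,3)$ of $A_3$. That is, $\ell_2\phi(x_3)=\kappa\phi(y_3)$. The equation $\int yf_2=0$ then gives $\ell_2\phi(x_1)=(\kappa-\lambda_2)\phi(y_1)$. Substituting these two identities into $\int f_2=0$ yields $\Psi(x_1,h)=\Psi(x_3,g)$, where
$$
\Psi(x,h)=1-\Phi(x)-\phi(x)\frac{1-\Phi(x+h)}{\phi(x+h)}=\int_x^\infty\phi(y)\{1-e^{-h(y-x)}\}\,dy .
$$
This function increases in $h$ and, for $h>0$, strictly decreases in $x$. Since $\Psi(x_3,g)>0$ and $x_1<x_3$, we obtain $0<h<g$. Thus $t_2^*<t_3$, contradicting fact 2.

*Case 3: the angular order is $\mathbf n_2,\mathbf n_1,\mathbf n_3$.* Now $I_2(A_2)=I_2(A_3)$ and $I_2(B)$ are half-lines, and (10) makes them equal. Let $\mathbf x$ be the endpoint of the second edge of $B$. Then $\mathbf x+r_2\mathbf n_2$ is vertex $(1,2)$ of $A_3$, so
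$$
\mathbf n_1^T\mathbf x=c_1-r_1',\qquad r_1'=R_{12}r_2 .
$$
Because $\mathbf x\in B$, we have $r_1\le r_1'<r_2$.

The point $\mathbf x$ maximizes $\mathbf n_1^T\mathbf x$ over $B$. Indeed, it either lies on the first edge, or is vertex $(2,3)$, whose normal cone contains $\mathbf n_1$. Replacing $r_1$ by $r_1'$ therefore leaves $B$ unchanged. After this replacement $t_2^*=t_2$, so Theorem 1 applies. The two monotonicity properties give $\mu(B)\le1-\Pi(\boldsymbol\alpha;\mathbf r)$, the final contradiction. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* Step $k$ of the recursion ensures that $\mathbf m_k^TR_k^{-1}\mathbf m_k\le m_{k+1}^2$. Later steps scale both sides equally. The resulting vector is increasing and satisfies $\mathbf m\le\mathbf r$.

The event $U_1\cup\dots\cup U_K$ is increasing in every $Z_j$, and the boundaries for $\theta_*=0$ do not depend on $\mathbf r$. The power at mean $\theta\mathbf r$ is therefore at least the power at mean $\theta\mathbf m$. Insert an extra factor $1-\epsilon$ at each step of the recursion so that (I) holds, apply Theorem 1(b), and let $\epsilon\downarrow0$. ∎

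*Corollary 2.* The probabilities in (2) are continuous in $R$ and in the earlier boundaries, and strictly monotone in the current boundary. By induction, the estimated boundaries converge in probability to the calibrated boundaries. Slutsky's theorem gives convergence of the crossing probabilities. Theorem 1 or Theorem 2 then applies to the limit. ∎

*Corollary 3.* The generalized least squares combination of the first $k$ estimators, with its limiting weights, is a regular estimator based on the data at analysis $k$. Its information is $t_k^*$. By the convolution theorem (van der Vaart, 1998, Chapter 25), its asymptotic variance is at least the efficiency bound. Hence $t_k^*\le t_k/\mathrm{eff}_k<t_{k+1}$. ∎
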